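# Asymptotic square-root acceleration of projection algorithms for affine split equality problems, and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much the simultaneous projection algorithm of Dong and Jiang can gain from its relaxation factor $\gamma$. The constraint sets are affine subspaces of Euclidean spaces, the prediction stepsize is constant, and $\kappa$ is the condition number of the iteration. Over-relaxation factors in $[\underline\gamma,2]$ with $\underline\gamma>1$, however chosen, leave the asymptotic convergence factor at $1-O(1/\kappa)$, unless a step annihilates the slowest error component. If the factors are instead drawn independently from a positive $C^1$ density on $[0,b]$ with $b<1$, the convergence factor is almost surely
$$1-\frac{2-2\,\mathbb E\sqrt{1-\gamma}+o(1)}{\sqrt\kappa}\qquad(\kappa\to\infty),$$
uniformly over the dimension and the spectrum. The numerator can be brought arbitrarily close to the Chebyshev value $2$, and no random rule with bounded conditional densities beats the Chebyshev factor on all problems. For unconstrained problems with two equations, noncommuting blocks and $\kappa\ge6$, the semi-alternating algorithm generically attains the Chebyshev factor exactly, without randomness. As an application, we obtain the asymptotic rate of randomly under-relaxed steepest descent on quadratics.

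**MSC:** 90C25; 65F10; 60J05

**Keywords:** split equality problem; projection and contraction algorithm; random relaxation; lower bound; Boole transformation

## 1 Introduction

Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be linear maps between Euclidean spaces, and let $C\subseteq H_1$ and $Q\subseteq H_2$ be closed and convex. The split equality problem (SEP) of Moudafi [1] asks for
$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1}$$
We write $z=(x,y)$, $S=C\times Q$ and $Kz=Ax-By$, and suppose that the solution set $\Gamma$ is nonempty. In this article $C$ and $Q$ are affine subspaces. This case includes linear systems ($Q$ a point) and the intersection of two affine subspaces ($A=B=I$).

Building on the projection and contraction methods in [2, 3], Dong and Jiang [4] proposed the following two algorithms.

**Algorithm 1.1** (simultaneous) Choose $z^0$ and $\beta>0$ with $\beta\|K\|^2<1$. Compute
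$$w^k=P_S(z^k-\beta K^*Kz^k),\qquad d^k=(I-\beta K^*K)(z^k-w^k).$$
If $d^k=0$, keep $z^k$ from then on. Otherwise choose a relaxation factor $\gamma_k$ and put
$$z^{k+1}=z^k-\gamma_k\rho_kd^k,\qquad \rho_k=\frac{\langle z^k-w^k,d^k\rangle+\beta\|Kw^k\|^2}{\|d^k\|^2}. \tag{2}$$

**Algorithm 1.2** (semi-alternating) Let $0<\beta\|K\|^2\le1/2$. Use (2) with $w^k=(u^k,v^k)$, where
$$u^k=P_C\big(x^k-\beta A^*(Ax^k-By^k)\big),\qquad v^k=P_Q\big(y^k+\beta B^*(Au^k-By^k)\big),$$
$$d^k=z^k-w^k-\beta\big(A^*K(z^k-w^k),\,B^*B(y^k-v^k)\big).$$

These are Algorithms 3.1(I) and 3.2(I) of [4] when the Armijo search always accepts its first trial value $\beta$, as it does if that value is small enough. The term $\beta\|Kw^k\|^2$ is the enlargement of the stepsize introduced in [4]. Dong and Jiang prove convergence for a constant factor $\gamma\in(0,2)$, with the same contraction estimate for both algorithms. Their experiments use the shortened step $\gamma=0.8$ and often outperform an accelerated gradient method, which that estimate does not explain.

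For affine sets, the added term makes $\rho_k$ an exact line search (Lemma 3.1), so Algorithm 1.1 behaves like relaxed steepest descent. Akaike [5] showed that the unrelaxed method settles into a zigzag between the extreme eigenvectors. Its worst convergence factor is $(\kappa-1)/(\kappa+1)$. Raydan and Svaiter [6] proved convergence under relaxation and observed large gains from random factors in $[0,2]$. Gains from under-relaxation are examined in [7, 8], and recently in [9], through experiments and the dynamics of the normalized iterates. To our knowledge, no rate of order $\kappa^{-1/2}$ has been proved for a randomly relaxed exact line search.

The Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is known to be attainable without momentum when the inverse stepsizes are designed to follow the arcsine law on the spectral interval [10–12]. These designs need the ends of the interval, or estimates of them.

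Our results concern the asymptotic behavior of $\operatorname{dist}(z^k,\Gamma)^{1/k}$. The condition number $\kappa$ is defined in Section 3.

- **Longer steps do not accelerate.** For arbitrary $\gamma_k\in[\underline\gamma,2]$ with $\underline\gamma>1$, Algorithm 1.1 has factor at least $1-O(1/\kappa)$, unless its slowest error component is annihilated exactly (Theorem 3.1).
- **The Chebyshev factor is a barrier.** No random rule with bounded conditional densities beats it on all problems, even if the rule has memory and knows the problem (Theorem 3.2).
- **Randomly shortened steps approach the barrier.** For independent factors with a positive $C^1$ density on $[0,b]$, $b<1$, we find the exact leading term of the rate as $\kappa\to\infty$ (Theorem 3.3). This is the main result. The rule for $\gamma_k$ uses neither memory nor spectral information.
- **Alternation can replace randomness.** For two equations, no constraints, noncommuting $AA^*$ and $BB^*$, and $\kappa\ge6$, Algorithm 1.2 with $\gamma_k=1$ generically has exactly the Chebyshev factor (Theorem 3.4).

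The proof of Theorem 3.3 shows that the arcsine law arises by itself. With two eigenvalues and $\kappa=\infty$, the iteration is a random Boole transformation, and such maps preserve the Cauchy law [13]. At this order all interior eigenvalues are neutral. Their stability is decided by a correction of order $\kappa^{-1/2}$, which we compute. To pass to arbitrary spectra we use the method of invasion rates from population dynamics [14].

Section 2 collects standard tools, and Section 3 proves the four theorems. Section 4 treats steepest descent, and Section 5 compares the rates on an explicit example.

## 2 Preliminaries

We write $\nu(f)=\int f\,d\nu$ and $\log^\pm t=\max\{\pm\log t,0\}$. An *invariant law* is an invariant probability measure. The first lemma is a classical consequence of Jensen's formula.

**Lemma 2.1** *For real $r,s$, not both zero, the mean of $\log|r\cos^2\varphi+s\sin^2\varphi|$ over a period is*
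$$2\log\frac{\sqrt{|r|}+\sqrt{|s|}}2\quad\text{if } rs\ge0,\qquad\log\frac{|r-s|}4\quad\text{if } rs\le0.$$

**Lemma 2.2** (Harris' theorem; see [15]) *Let $\mathcal P$ be a Markov kernel, and let $\Phi\ge1$ satisfy $\mathcal P\Phi\le q\Phi+c$ with $q<1$. Suppose that for each $R$ there are $N$ and a nonzero measure that minorizes $\mathcal P^N(\xi,\cdot)$ whenever $\Phi(\xi)\le R$. Then there is a unique invariant law $\nu$. Moreover, there are $c'$ and $q'<1$ such that, for all bounded $f$,*
$$|\mathcal P^kf-\nu(f)|\le c'(q')^k\,\Phi\,\sup|f|.$$

**Lemma 2.3** (renewal density theorem; [16, Chapter XI]) *Let $Y>0$ have a bounded, piecewise continuous density with compact support. Its renewal density $r$ is bounded and tends to $1/\mathbb EY$. Every locally bounded solution of $v(s)=f(s)+\mathbb E[v(s-Y);Y\le s]$ on $[0,\infty)$ equals $f+f*r$.*

The last lemma follows from Kolmogorov's maximal inequality on dyadic blocks.

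**Lemma 2.4** *Let $(X_j)$ be a martingale with $X_0=0$ and $\mathbb E(X_{j+1}-X_j)^2\le v$. Then $X_j/j\to0$ almost surely, and*
$$\mathbb P(X_j>H+j\text{ for some }j)\le\sum_{l\ge0}\frac{2^{l+1}v}{(H+2^l)^2}\longrightarrow0\qquad(H\to\infty).$$

## 3 Main results

Throughout, $z^0\notin\Gamma$, $z^*=P_\Gamma z^0$ and $e^k=z^k-z^*$.

### 3.1 Lower bounds for the simultaneous algorithm

Let $\Pi$ be the orthogonal projector onto $S-z^*$, and put
$$W=I-\beta K^*K,\qquad M=W-W\Pi W.$$

**Lemma 3.1** *The operator $M$ is symmetric and positive semidefinite, with kernel $\Gamma-z^*$. Algorithm 1.1 satisfies $\operatorname{dist}(z^k,\Gamma)=\|e^k\|$ and, while $e^k\ne0$,*
$$e^{k+1}=e^k-\gamma_k\frac{\langle e^k,Me^k\rangle}{\|Me^k\|^2}Me^k. \tag{3}$$

*Proof* We have $M=\beta K^*KW+W(I-\Pi)W$, and $W$ is positive definite. This gives the first assertion.

Since $Kz^*=0$, we have $w^k-z^*=\Pi We^k$ and $d^k=Me^k$. Moreover,
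$$\langle w^k-z^*,d^k\rangle=\|\Pi We^k\|^2-\langle\Pi We^k,W\Pi We^k\rangle=\beta\|Kw^k\|^2.$$
The numerator in (2) is therefore $\langle e^k,Me^k\rangle$, which proves (3). Finally, $e^0\perp\ker M$, and (3) preserves this property. □

Let $0<\lambda_1<\dots<\lambda_n$ be the eigenvalues of $M$ in whose eigenspaces $e^0$ has a nonzero component. Denote the corresponding components of $e^k$ by $e^k_i$, and put
$$\kappa=\lambda_n/\lambda_1.$$
For almost every $z^0$, this is the ratio $\bar\kappa$ of the extreme positive eigenvalues of $M$. Following Akaike [5], introduce the weights
$$p_i^k=\frac{\lambda_i\|e_i^k\|^2}{\langle e^k,Me^k\rangle},\qquad m(p)=\sum_i\lambda_ip_i.$$
Then (3) reads
$$e_i^{k+1}=(1-h_k\lambda_i)e_i^k,\qquad h_k=\gamma_k/m(p^k). \tag{4}$$
Rescaling $M$ does not change (3), so we may assume $\lambda_n=1$ when convenient.

**Remark 3.1** Constant factors have the following familiar slow orbit. Let $2/(\bar\kappa+1)<\gamma<2\bar\kappa/(\bar\kappa+1)$. Choose $e^0$ in the sum of the two extreme eigenspaces with $m(p^0)=\gamma(\lambda_1+\lambda_n)/2$. Then $p^k$ is constant, and every step contracts by exactly $(\bar\kappa-1)/(\bar\kappa+1)$.

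For over-relaxation, slow convergence is not confined to special starting points or to constant factors.

**Theorem 3.1** *Let $1<\underline\gamma\le2$, and let $\gamma_k\in[\underline\gamma,2]$ be arbitrary. Unless $h_k\lambda_1=1$ for some $k$, Algorithm 1.1 satisfies*
$$\liminf_{k\to\infty}\operatorname{dist}(z^k,\Gamma)^{1/k}\ge1-\frac{5\underline\gamma}{(\underline\gamma-1)\kappa}.$$

*Proof* Let $\lambda_n=1$ and $\delta=1-1/\underline\gamma\in(0,1/2]$. At a given step write $m=m(p)$ and $\alpha=m/\gamma_k$. Then
$$\alpha\le1-\delta,\qquad m-\alpha\ge\delta m\ge\delta p_n.$$
In particular, $p_n$ never vanishes. Define
$$\Psi=\sum_{i<n}\frac{p_i}{(1-\lambda_i)p_n}.$$
One step multiplies $p_i/p_n$ by
$$\frac{(\lambda_i-\alpha)^2}{(1-\alpha)^2}=1+\frac{(1-\lambda_i)(2\alpha-1-\lambda_i)}{(1-\alpha)^2}.$$
Summing gives
$$\Psi^+-\Psi=\frac{(1-\alpha)(2p_n-1)-(m-\alpha)}{p_n(1-\alpha)^2}.$$
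This increment is at most $-\delta$ if $p_n\le1/2$, and at most $1/\delta$ if $p_n>1/2$. Since $\Psi\ge0$, the second case occurs infinitely often.

The terms of $\Psi$ with $\lambda_i\ge1-\delta$ tend to zero, because each step multiplies them by at most $\lambda_i^2$. The other terms have sum at most $1/\delta$ whenever $p_n>1/2$. Hence $\limsup\Psi\le2/\delta$.

As $1/m\le1/p_n\le1+\Psi$, we get $\limsup h_k\le2+4/\delta\le5/\delta$. Apply (4) with $i=1$. □

The next example adapts the classical Chebyshev argument to infinite runs in a fixed dimension. Some restriction on the rule is necessary, since the steps $1/\lambda_1,\dots,1/\lambda_n$ terminate the iteration.

**Theorem 3.2** *For every $\kappa>1$ and $N\ge1$, there is an unconstrained SEP with $N+2$ equations and $\bar\kappa=\kappa$ that has the following property for almost every $z^0$. If each $\gamma_k$ has a conditional density bounded by $D$, given the past, then Algorithm 1.1 satisfies almost surely*
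$$\liminf_{k\to\infty}\operatorname{dist}(z^k,\Gamma)^{1/k}\ge\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,\exp\Big(-\frac{2D\kappa}N\Big).$$

*Proof* Let $T_N$ be the Chebyshev polynomial, and let $t_1,\dots,t_N\in(1,\kappa)$ be the zeros of
$$q(h)=T_N\Big(\frac{\kappa+1-2h}{\kappa-1}\Big).$$
Without constraints, $M=\beta K^*K(I-\beta K^*K)$. Choose $A=B$ diagonal, with small entries, so that the positive eigenvalues of $M$ are proportional to $1,1/t_1,\dots,1/t_N,1/\kappa$. Rescale them to these values, and take $e^0$ with all components nonzero.

By (4), one step multiplies the product of the norms of the $N$ interior components by $|q(h_k)|/q(0)$, where
$$q(0)\le\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^N.$$
Since $m(p^k)\le1$, the argument of $T_N$ in $q(h_k)$ has conditional density at most $D\kappa/2$. Also $|T_N|\ge1$ outside $[-1,1]$. So the conditional mean of $\log^-|q(h_k)|$ is at most
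$$\frac{D\kappa}2\int_0^\pi\big|\log|\cos N\varphi|\big|\,d\varphi=\frac{\pi\log2}2D\kappa\le2D\kappa.$$
Its second moment is bounded in the same way. Lemma 2.4 gives $\limsup k^{-1}\sum_{j<k}\log^-|q(h_j)|\le2D\kappa$ almost surely. Finally, $\|e^k\|$ is at least the geometric mean of the $N$ interior norms. □

### 3.2 The simultaneous algorithm with random under-relaxation

**Algorithm 3.1** Fix $b\in(0,1)$ and a probability density $\omega\in C^1[0,b]$ that is positive on $(0,b)$. Run Algorithm 1.1 with $\gamma_0,\gamma_1,\dots$ independent copies of a variable $\gamma$ with density $\omega$.

In this subsection, the bounds expressed by $\lesssim$, $O(\cdot)$ and $o(\cdot)$ depend only on $\omega$. For $s\ge0$ put
$$L(s)=\mathbb E\log|1-\gamma s|,\qquad\sigma(s)=\mathbb E\sqrt{(1-\gamma s)_+},\qquad c_\omega=2-2\sigma(1).$$
The function $L$ is continuous, vanishes at $0$, and decreases strictly on $[0,1/b]$. Since $\omega$ is bounded, $L(s)\ge\log s-O(1)$. Fix $s_0>1$ such that $L>0$ on $[s_0,\infty)$.

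The weights form a Markov chain on the closed probability simplex $\Delta$:
$$p_i^+=\frac{p_i(1-\gamma\lambda_i/m(p))^2}{Z},\qquad Z=\sum_jp_j\big(1-\gamma\lambda_j/m(p)\big)^2. \tag{5}$$
Jensen's inequality gives $Z\ge(1-b)^2$, so $p^+$ is continuous in $(p,\gamma)$. The functions
$$g_i(p)=L\big(\lambda_i/m(p)\big),\qquad g_0(p)=\tfrac12\mathbb E\log Z$$
are continuous on $\Delta$. For a fixed spectrum, the logarithms averaged here have uniformly bounded second moments.

Let $\Delta_I$ be the set of weights with support exactly $I$. The chain almost surely preserves the support. Hence every invariant law is a convex combination of invariant laws on the sets $\Delta_I$. An invariant law $\nu$ on $\Delta_I$ satisfies
$$\nu(g_i)=\nu(g_0)\qquad(i\in I). \tag{6}$$
Indeed, $\max\{\log p_i^+,-R\}-\max\{\log p_i,-R\}$ has mean zero and is dominated by the integrable variable $|\log(p_i^+/p_i)|$. Let $R\to\infty$.

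We first treat two eigenvalues $\mu$ and $1$, with $\mu\le1/2$. In the coordinate $\xi=\sqrt{p_2/p_1}\in(0,\infty)$, the chain is
$$\xi'=\xi\,\frac{|m-\gamma|}{m-\gamma\mu},\qquad m=\frac{\mu+\xi^2}{1+\xi^2}. \tag{7}$$
Denote its kernel by $\mathcal P_\mu$ and its transition density by $k_\mu(\xi,\xi')$. For $0\le\mu\le1/2$, varying $\gamma$ in (7) shows that
$$k_\mu\text{ has a positive continuous minorant on }\{(1-b/2)\xi<\xi'<\xi\}. \tag{8}$$

For $\mu=0$ we obtain the Boole transformation $\xi'=|f(\xi)|$, where $f(\xi)=(1-\gamma)\xi-\gamma/\xi$. Thus $k_0\lesssim\xi/(1+\xi^2)$. The function $f$ maps the upper half-plane into itself and fixes $\mathrm i$. The Poisson formula for $\exp(\mathrm itf)$, $t>0$, shows that $f$ preserves the standard Cauchy law. Hence
$$\pi_0(d\xi)=\frac2\pi\,\frac{d\xi}{1+\xi^2}$$
is invariant for $\mathcal P_0$. Below, $L^r$ norms refer to Lebesgue measure on $(0,\infty)$.

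**Lemma 3.2** *Let $\|\phi\|_4\le1$ and $\pi_0(\phi)=0$. There is a function $u$ with*
$$u=\mathcal P_0(\phi+u),\qquad|u|\lesssim1.$$
*It has a limit $u_\infty$ as $\xi\to\infty$, and the convergence is uniform in $\phi$.*

*Proof* Put $\Phi=\xi^{1/2}+\xi^{-2/3}$. We have $\sqrt{\xi'}\le\sqrt{(1-\gamma)\xi}+\xi^{-1/2}$, and $k_0$ is bounded. Therefore
$$\mathcal P_0\Phi\le\sigma(1)\Phi+O(1).$$
For large $N$, every point of $[1/R,R]$ is joined to every point of $[1/(3R),1/(2R)]$ by an $N$-step geometric progression whose ratio lies in a fixed compact subset of $(1-b/2,1)$. So (8) gives the minorization required in Lemma 2.2.

By Hölder's inequality, $|\mathcal P_0\phi|\lesssim\min\{1,\xi^{-1/4}\}$. Consequently $u=\sum_{k\ge1}\mathcal P_0^k\phi$ converges, solves the stated equation, and satisfies $|u|\lesssim\Phi$.

Let $\xi\ge\xi_0:=2/(1-b)$. Both $\xi'=\xi(1-\gamma(1+\xi^{-2}))$ and $(1-\gamma)\xi$ lie in $[1,\xi]$. Their laws differ by $O(\xi^{-2})$ in total variation, because $\omega$, extended by zero, has bounded variation. Hence
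$$u(\xi)=\mathbb E\,u\big((1-\gamma)\xi\big)+O(\xi^{-1/4}).$$
Thus $v(s)=u(\xi_0e^s)$ satisfies the equation of Lemma 2.3 with $Y=-\log(1-\gamma)$ and a forcing term $O(e^{-s/4})$. The contribution of $\{Y>s\}$ is included in that term, since it is bounded and vanishes for large $s$. By Lemma 2.3 and dominated convergence, $v$ is bounded and converges, uniformly in $\phi$.

Finally, $\Phi$ is integrable on $(0,\xi_0)$ and $k_0$ is bounded. The equation for $u$ now gives $|u|\lesssim1$ everywhere. □

The next lemma is the key estimate. Up to an error smaller than $\sqrt\mu$, the invariant density is a multiple of the Cauchy density.

**Lemma 3.3** *For small $\mu>0$, the kernel $\mathcal P_\mu$ has at most one invariant law $\pi_\mu$. If it exists, there is a number $\epsilon=\epsilon(\mu)$ such that*
$$|\pi_\mu(\phi)-(1+\epsilon)\pi_0(\phi)|\le o(\sqrt\mu)\,\|\phi\|_4\qquad\text{for all }\phi\in L^4. \tag{9}$$

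*Proof* Every invariant law has a density. By (8), that density is positive almost everywhere to the left of any point of its support. So no two invariant laws are mutually singular. This gives uniqueness, since the positive and negative parts of a difference of invariant laws are invariant.

*Comparison of the kernels.* Put $\zeta=\mu/m\in(0,1)$. Direct substitution shows that (7) is the Boole transformation with $\gamma$ replaced by
$$\tilde\gamma=\frac{(1-\zeta)\gamma}{1-\zeta\gamma}.$$
The derivative of $\gamma\mapsto\tilde\gamma$ is at least $1-\zeta=(1-\mu)\xi^2/(\mu+\xi^2)$. For $\zeta\le1/2$, this map is within $O(\zeta)$ of the identity in $C^1[0,1]$. It follows that
$$k_0,\ k_\mu\lesssim\frac m\xi\le1+\frac\mu\xi,\qquad\|k_\mu(\xi,\cdot)-k_0(\xi,\cdot)\|_1\lesssim\frac\mu m, \tag{10}$$
the last bound being trivial for $\zeta>1/2$. Interpolation gives
$$\|k_\mu(\xi,\cdot)-k_0(\xi,\cdot)\|_{4/3}\lesssim\mu^{3/4}m^{-1/2}\xi^{-1/4}. \tag{11}$$

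*A bound on the invariant density.* A positive variable with density at most $D$ has moment of order $-3/4$ at most $4D^{3/4}$. So for $F(\xi)=\xi^{-3/4}$ and small $\mu$, (10) gives $\mathcal P_\mu F\le F/2+O(1)$. Iterating,
$$\pi_\mu(\min\{F,R\})\le\pi_\mu\big(\min\{2^{-k}F+O(1),R\}\big).$$
Letting $k\to\infty$ and then $R\to\infty$ yields $\pi_\mu(F)\lesssim1$.

By (7), $k_\mu(\xi,\xi')$ vanishes unless $\xi\ge(1-b)\mu\xi'$. Hence $k_\mu\lesssim1+\mu^{3/4}\xi^{-3/4}(\xi')^{-1/4}$, and
$$\frac{d\pi_\mu}{d\xi}\lesssim1+\mu^{3/4}\xi^{-1/4}. \tag{12}$$
In particular, this density belongs to $L^{4/3}$. Using $1/m\le1+1/(\mu+\xi^2)$ and the substitution $\xi=\sqrt\mu\,t$, we obtain from (12)
$$\pi_\mu(\mu/m)\lesssim\sqrt\mu,\qquad\pi_\mu\big(\mu^{3/4}m^{-1/2}\xi^{-1/4}\big)\lesssim\mu^{5/8}. \tag{13}$$

*Proof of (9).* Take $\phi$ and $u$ as in Lemma 3.2, and put $G=\phi+u-u_\infty$. Then $\phi=G-\mathcal P_0G$, so invariance gives
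$$\pi_\mu(\phi)=\pi_\mu(\mathcal P_\mu G-\mathcal P_0G).$$
For $R\ge1$, split $G$ into $(u-u_\infty)\mathbf 1_{(R,\infty)}$ and a remainder of $L^4$ norm $O(R^{1/4})$. By (10), (11) and (13),
$$|\pi_\mu(\phi)|\lesssim\sqrt\mu\,\sup_{\xi>R}|u-u_\infty|+R^{1/4}\mu^{5/8}.$$
With $R=\mu^{-1/4}$, this is $o(\sqrt\mu)$ uniformly in $\phi$.

For general $\phi$, apply this bound to $\phi-\pi_0(\phi)\phi_\circ$, where $\phi_\circ=2\cdot\mathbf 1_{(0,1)}$, and set $1+\epsilon=\pi_\mu(\phi_\circ)$. □

Define $\Lambda(\lambda)=\pi_\mu\big(L(\lambda/m)\big)$. This is the exponential growth rate of a component with eigenvalue $\lambda$ under the stepsizes of the stationary chain.

**Lemma 3.4** *For small $\mu$, whenever $\pi_\mu$ exists,*
$$\Lambda(\mu)=\Lambda(1)=-(c_\omega+o(1))\sqrt\mu. \tag{14}$$
*Moreover, $\Lambda(\lambda)<\Lambda(1)$ for all $\lambda\in(\mu,1)$, and $\Lambda(\lambda)>\Lambda(1)$ for all $\lambda>1$.*

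*Proof* With $m$ as in (7), put
$$V(t)=\pi_\mu(\log|1-t/m|),\qquad V_0(t)=\pi_0(\log|1-t/m|),\qquad\vartheta=\log\frac{1+\sqrt\mu}{1-\sqrt\mu}.$$
Under $\pi_0$ we have $m=\mu\cos^2\varphi+\sin^2\varphi$ with $\varphi$ uniform. Lemma 2.1 gives
$$\begin{aligned}
V_0(t)&=2\sqrt{\mu-t}-2\sqrt\mu+O(\mu)&&(0\le t\le\mu),\\
V_0(t)&=-\vartheta&&(\mu\le t\le1),\\
V_0(t)&\ge-\vartheta+\log^+t&&(t\ge0).
\end{aligned}\tag{15}$$

For $t\ne1$, consider
$$\log|1-t/m|-\log|1-t|=\log\Big|1+\frac{\mu-t}{(1-t)\xi^2}\Big|-\log\Big(1+\frac\mu{\xi^2}\Big).$$
By scaling, $\|\log|1+c\,\xi^{-2}|\|_4\lesssim|c|^{1/8}$. So this function has $L^4$ norm $O(1+|1-t|^{-1/8})$, and (9) yields
$$V(t)=(1+\epsilon)V_0(t)-\epsilon\log|1-t|+o(\sqrt\mu)\big(1+|1-t|^{-1/8}\big). \tag{16}$$
Since $\Lambda(\lambda)=\mathbb EV(\gamma\lambda)$ and $\mathbb E|1-\gamma\lambda|^{-1/8}\lesssim1$, we have, uniformly in $\lambda>0$,
$$\Lambda(\lambda)=(1+\epsilon)\,\mathbb EV_0(\gamma\lambda)-\epsilon L(\lambda)+o(\sqrt\mu). \tag{17}$$

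For $\lambda\le1$, (15) gives $\mathbb EV_0(\gamma\lambda)=2\sqrt\mu\,(\sigma(\lambda/\mu)-1)+O(\mu)$. Note that $\sigma$ is nonincreasing and tends to zero. By (6), $\Lambda(\mu)=\Lambda(1)$. Substituting this into (17) determines $\epsilon$:
$$\epsilon=\Big(\frac{2\sigma(1)}{|L(1)|}+o(1)\Big)\sqrt\mu. \tag{18}$$
This proves (14). It also gives, uniformly for $\lambda\le1$,
$$\frac{\Lambda(\lambda)-\Lambda(1)}{2\sqrt\mu}=\sigma(\lambda/\mu)-\sigma(1)+\sigma(1)\frac{L(\lambda)}{L(1)}+o(1). \tag{19}$$
We determine the sign in four ranges.

(i) Let $\mu<\lambda\le\mu/b$. Then $\mu/m<\lambda/m\le1/b$, so $L(\lambda/m)<L(\mu/m)$. Hence $\Lambda(\lambda)<\Lambda(\mu)$.

(ii) Let $\mu/b\le\lambda\le1/2$. If $\lambda\le\sqrt\mu$, the right side of (19) is at most $\sigma(1/b)-\sigma(1)+o(1)$. Otherwise it is at most $\sigma(1)(L(1/2)/L(1)-1)+o(1)$. Both bounds are negative for small $\mu$.

(iii) Let $\lambda\in J=[1/2,b^{-1/2}]$. On $[0,\sqrt b]$ write
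$$V(t)=-(1+\epsilon)\vartheta-\epsilon\log(1-t)+E(t).$$
By (15) and (16), $E=o(\sqrt\mu)$ on $[\mu,\sqrt b]$ and $E=O(\sqrt\mu)$ on $[0,\mu]$. Since $\omega\in C^1[0,b]$, the function
$$\lambda\longmapsto\mathbb E\,E(\gamma\lambda)=\frac1\lambda\int_0^{b\lambda}E(t)\,\omega(t/\lambda)\,dt$$
has Lipschitz constant on $J$ at most a constant times
$$\sup_{[b/2,\sqrt b]}|E|+\int_0^{\sqrt b}|E|=o(\sqrt\mu).$$
On the other hand, $-L'\ge\mathbb E\gamma$ on $J$. By (18), $\Lambda$ increases strictly on $J$.

(iv) Let $\lambda\ge b^{-1/2}$. From (15) and (17),
$$\Lambda(\lambda)-\Lambda(1)\ge(1+\epsilon)\,\mathbb E\log^+(\gamma\lambda)+\epsilon\big(L(1)-L(\lambda)\big)-o(\sqrt\mu).$$
By continuity, there is $\lambda_\circ>1/b$ such that $L<L(1)$ on $[b^{-1/2},\lambda_\circ]$. On this interval the right side is positive for small $\mu$. For $\lambda\ge\lambda_\circ$, use $L(\lambda)\le\mathbb E\log^+(\gamma\lambda)$. The right side is then at least $\mathbb E\log^+(\gamma\lambda_\circ)-O(\sqrt\mu)>0$. □

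Fix $\kappa_1\ge\max\{s_0,4/b\}$ so that Lemmas 3.3 and 3.4 hold for $\mu\le1/\kappa_1$. We return to the chain (5), whose kernel we denote by $\mathcal P$.

**Lemma 3.5** *If $|I|\ge3$ and $\lambda_{\max I}/\lambda_{\min I}\ge\kappa_1$, there is no invariant law on $\Delta_I$.*

*Proof* Discarding the other eigenvalues, assume $I=\{1,\dots,n\}$. Let $F$ be the closed edge joining vertices $1$ and $n$. For $1<i<n$ and $a>0$, put
$$Y_i=\frac12\log\frac{p_i}{(p_1p_n)^a},\qquad f_i=g_i-g_0-a(g_1+g_n-2g_0).$$
The function $f_i$ is continuous on $\Delta$. On $\Delta_I$ it is the expected increment of $Y_i$.

*Negative drift near $F$.* At the two ends of $F$, the function $g_1+g_n-2g_0$ equals $L(\kappa)-L(1)$ and $L(1/\kappa)-L(1)$. Both numbers are positive. Choose $a$ so large that every $f_i$ is negative at both ends. An invariant law on the open edge also gives $f_i$ a negative mean, by (6) and Lemma 3.4. Thus $\nu(f_i)<0$ for every invariant law $\nu$ on $F$.

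Every weak limit of measures $N^{-1}\sum_{t<N}\mathcal P^t(p_{(N)},\cdot)$, with $p_{(N)}\in F$ and $N\to\infty$, is such a law. Hence there is $N$ with $\sum_{t<N}\mathcal P^tf_i\le-3$ on $F$ for all $i$. By continuity, these sums are at most $-2$ on
$$U=\{p:\ p_i\le\eta\text{ for }1<i<n\}$$
for some $\eta>0$.

*Attraction to $F$.* Let $X_{i,j}$ be the martingale part of $j\mapsto Y_i(p^{jN})$. Its increments have second moments bounded independently of $p^0\in\Delta_I$. By Lemma 2.4, there is $H$ such that, with probability at least $1/2$, we have $X_{i,j}\le H+j$ for all $i$ and $j$. Put
$$O=\{p\in\Delta_I:\ Y_i(p)<\tfrac12\log\eta-H\text{ for }1<i<n\}.$$
Note that $\frac12\log p_i\le Y_i$. If $p^0\in O$, induction on the above event gives
$$p^{jN}\in U,\qquad Y_i(p^{jN})\le\tfrac12\log\eta-j.$$
So $p_2^{jN}\to0$ with probability at least $1/2$.

*Accessibility of $O$.* Start anywhere in $\Delta_I$. The step $h=b/(2\lambda_n)$ corresponds to a factor $\gamma=hm\in(0,b)$, and it reduces each $p_i/p_1$, $i>1$, geometrically. Repeat it until $\sum_{i>1}p_i/p_1\le b/4$. This inequality implies $m\le b\lambda_n/2$.

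Then repeat the step $h=2/(\lambda_1+\lambda_n)$. It keeps $p_n/p_1$ fixed and sends the other ratios to zero. The inequality persists, so again $\gamma\in(0,b)$. After finitely many steps,
$$p_i<\eta e^{-2H}(p_1p_n)^a\qquad(1<i<n).$$
These strict inequalities survive small changes of the factors. As $\omega>0$ on $(0,b)$, the chain reaches $O$ with positive probability.

Suppose now that $\nu$ is an invariant law on $\Delta_I$. For some $k$, the stationary chain then satisfies $p_2^{k+jN}\to0$ with positive probability. By Fatou's lemma, this probability is at most $\nu(p_2<t)$ for every $t>0$. Letting $t\to0$ gives a contradiction. □

**Theorem 3.3** *There are a number $\kappa_0$ and a function $R_\omega$, both depending only on $\omega$, with the following property. For every consistent affine SEP and every starting point with $\kappa\ge\kappa_0$, Algorithm 3.1 satisfies almost surely*
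$$\lim_{k\to\infty}\operatorname{dist}(z^k,\Gamma)^{1/k}=R_\omega(\kappa).$$
*As $\kappa\to\infty$,*
$$R_\omega(\kappa)=1-\frac{c_\omega+o(1)}{\sqrt\kappa},\qquad c_\omega=2-2\,\mathbb E\sqrt{1-\gamma}.$$

*Proof* Put $\kappa_0=s_0\kappa_1$, and let $\nu_k$ be the empirical law of $p^0,\dots,p^{k-1}$. By Lemma 2.4, almost surely
$$\frac1k\log\|e_i^k\|-\nu_k(g_i)\to0,\qquad\frac1{2k}\log\langle e^k,Me^k\rangle-\nu_k(g_0)\to0. \tag{20}$$
The same lemma gives $\nu_k(\mathcal Pf-f)\to0$ for a countable dense set of continuous functions $f$. So, almost surely, every weak limit point $\nu$ of $(\nu_k)$ is invariant. Since $p_i^k\le1$, (20) implies
$$\nu(g_i-g_0)\le0\qquad(1\le i\le n). \tag{21}$$
Write $\nu$ as a convex combination of invariant laws $\nu_I$ on the sets $\Delta_I$. We show that only $I=\{1,n\}$ occurs.

If $1\in I$, then $\nu_I(g_1-g_0)=0$ by (6). If $j=\min I>1$, then $\lambda_1/m<\lambda_j/m\le1$ on $\Delta_I$. Hence $g_1>g_j$ there, and $\nu_I(g_1-g_0)>0$. By (21), only sets containing $1$ occur.

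Among these, the sets containing $n$ give $\nu_I(g_n-g_0)=0$. Suppose that $1\in I$ and $j=\max I<n$.

- If $\lambda_j/\lambda_1\ge\kappa_1$, then $I=\{1,j\}$ by Lemma 3.5. Lemma 3.4, with $\mu=\lambda_1/\lambda_j$ and $\lambda=\lambda_n/\lambda_j$, gives $\nu_I(g_n-g_0)>0$.
- Otherwise $\lambda_n/m\ge s_0$ on $\Delta_I$. Then $g_n>0>g_1$ there, and again $\nu_I(g_n-g_0)>0$.

By (21), only sets containing both $1$ and $n$ occur. Lemma 3.5 leaves $I=\{1,n\}$.

Thus $\pi_\mu$ exists for $\mu=1/\kappa$, and by uniqueness $\nu_k$ converges to the corresponding law on the edge. Since $\lambda_1\|e^k\|^2\le\langle e^k,Me^k\rangle\le\lambda_n\|e^k\|^2$, (6) and (20) give $\|e^k\|^{1/k}\to\exp\Lambda(1)$. The expansion follows from (14). □

**Remark 3.2** Densities concentrated near $1$ bring $c_\omega$ arbitrarily close to $2$. The Chebyshev factor is $1-(2+o(1))/\sqrt\kappa$, and $N$ is arbitrary in Theorem 3.2. So $2$ is the supremum of the constants that rules with bounded conditional densities can guarantee, and independent factors suffice to approach it.

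**Remark 3.3** The slow starting points of Remark 3.1 disappear. From *every* $z^0$, almost surely,
$$\limsup_{k\to\infty}\operatorname{dist}(z^k,\Gamma)^{1/k}\le1-\frac{c_\omega-o(1)}{\sqrt{\bar\kappa}}\qquad(\bar\kappa\to\infty).$$
If $\kappa\ge\bar\kappa^{1/4}$, this follows from Theorem 3.3. Otherwise use $\|e^{k+1}\|^2\le(1-\gamma_k/\kappa)\|e^k\|^2$, which follows from (3).

### 3.3 The semi-alternating algorithm

Let $C=H_1$, $Q=H_2$ and $\dim H_3=2$, and suppose that $AA^*$ and $BB^*$ do not commute. Then $K$ is onto. Put
$$D=(I-\beta BB^*)(I-\beta AA^*),$$
and now let $M$ be the restriction of $K^*DK$ to the plane $\operatorname{ran}K^*$.

We have $\|D\|\le1$, and $D=I-\beta KK^*+\beta^2BB^*AA^*$ has symmetric part at least $I/4$. Let $0<\lambda_1\le\lambda_2$ be the eigenvalues of the symmetric part of $M$, and put $\kappa=\lambda_2/\lambda_1$. This is within a factor $4$ of the condition number of $KK^*$.

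**Theorem 3.4** *Under these assumptions, run Algorithm 1.2 with $\gamma_k=1$. For all but countably many $\beta$, if $\kappa\ge6$, then*
$$\limsup_{k\to\infty}\operatorname{dist}(z^k,\Gamma)^{1/k}\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$$
*for every $z^0$. For almost every $z^0$, the limit exists and equality holds.*

*Proof* Without constraints, $Kw^k=DKz^k$ and $d^k=\beta K^*Kw^k=\beta Me^k$. The numerator in (2) is $\beta\langle Kz^k,Kw^k\rangle$. Thus $e^k\in\operatorname{ran}K^*$, and (3) holds with the present nonsymmetric $M$. In a suitable orthonormal basis,
$$M=\begin{pmatrix}\lambda_1&-a\\a&\lambda_2\end{pmatrix}.$$

The ratios $a^2/(\lambda_1\lambda_2)$ and $a^2/\det M$ are invariant under congruence, so they can be computed from $D$. The skew part of $D$ has norm at most $1/4$, which gives $a^2\le\lambda_1\lambda_2$. Also,
$$\frac{a^2}{\det M}=\frac{\beta^4\|BB^*AA^*-AA^*BB^*\|^2}{4\det D}$$
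increases strictly with $\beta$. Define $\psi\in(0,\pi)$ by $\cos\psi=-a/\sqrt{\det M}$. Then $\psi/\pi$ is irrational for all but countably many $\beta$.

Put $v(\varphi)=(\lambda_1^{-1/2}\cos\varphi,\ \lambda_2^{-1/2}\sin\varphi)$. Rotating $Mv(\varphi)$ through a right angle gives $\sqrt{\det M}\,v(\varphi+\psi)$. Since $e^{k+1}\perp Me^k$, an error parallel to $v(\varphi)$ is followed by one parallel to $v(\varphi+\psi)$. Its norm is multiplied by
$$r(\varphi)=\frac{|\det(v(\varphi),Mv(\varphi))|}{\sqrt{\det M}\,\|v(\varphi)\|\,\|v(\varphi+\psi)\|}.$$

The determinant in the numerator is $a\|v\|^2+(\lambda_2-\lambda_1)v_1v_2$, a quadratic form in $(\cos\varphi,\sin\varphi)$. It is indefinite, because $\kappa\ge6$ implies $4a^2<(\lambda_2-\lambda_1)^2$. Its eigenvalues differ by $(\lambda_2-\lambda_1)\sqrt{\det M}/(\lambda_1\lambda_2)$. By Lemma 2.1, the mean of $\log r$ is
$$\log\frac{\lambda_2-\lambda_1}{4\lambda_1\lambda_2}-2\log\frac{\lambda_1^{-1/2}+\lambda_2^{-1/2}}2=\log\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

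Every orbit of an irrational rotation is equidistributed. Apply this to the continuous functions $\max\{\log r,-R\}$ and let $R\to\infty$ to get the upper bound. Birkhoff's ergodic theorem gives equality almost everywhere. □

**Remark 3.4** For the simultaneous algorithm, $a=0$ and $\psi=\pi/2$, which is the zigzag. The commutator changes this angle, and so lets the semi-alternating iteration visit all directions.

## 4 Applications

The proof of Theorem 3.3 uses only (3) with a symmetric positive semidefinite $M$. It therefore applies to steepest descent. Let $H$ be symmetric and positive definite, and let $f(x)=\frac12\langle x-x^*,H(x-x^*)\rangle$.

**Algorithm 4.1** With $\gamma_k$ as in Algorithm 3.1 and $g^k=\nabla f(x^k)$, put
$$x^{k+1}=x^k-\gamma_k\frac{\|g^k\|^2}{\langle g^k,Hg^k\rangle}g^k.$$

**Theorem 4.1** *Suppose that $H$ has condition number $\kappa\ge\kappa_0$, and that $x^0-x^*$ has nonzero components in both extreme eigenspaces. Then almost surely*
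$$\lim_{k\to\infty}\|x^k-x^*\|^{1/k}=R_\omega(\kappa)=1-\frac{c_\omega+o(1)}{\sqrt\kappa}.$$

*Proof* The vectors $e^k=H^{1/2}(x^k-x^*)$ satisfy (3) with $M=H$. □

**Remark 4.1** Taking $B=I$ in Theorem 3.3 covers the split feasibility problem with affine sets. Taking $M=K^*K$ covers the unconstrained iteration $z^{k+1}=z^k-\gamma_k\|Kz^k\|^2\|K^*Kz^k\|^{-2}K^*Kz^k$, which needs no bound on $\|K\|$.

## 5 An explicit example

**Example 5.1** Let $C=Q=\mathbb R$, $A=(1,\tau)^T$ and $B=(1,-\tau)^T$, with $0<\tau<1$ and $0<\beta\le1/4$. Then $KK^*=\operatorname{diag}(2,2\tau^2)$, and $AA^*$ and $BB^*$ do not commute.

As $\tau\to0$, the condition number is $(1-2\beta)\tau^{-2}+O(1)$ for Algorithm 1.1 and $(1-\beta)^2\tau^{-2}+O(1)$ for Algorithm 1.2. The uniform density on $[0,3/4]$ has $c_\omega=4/9$. Table 1 lists the resulting factors. The first row uses the starting point of Remark 3.1. The other rows hold for almost every starting point, subject to the exceptions in Theorems 3.1 and 3.4.

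**Table 1 Asymptotic convergence factors for Example 5.1**

| Algorithm | Relaxation | Factor as $\tau\to0$ |
|---|---|---|
| 1.1 | constant $\gamma\in(0,2)$ | $1-2\tau^2/(1-2\beta)+O(\tau^4)$ |
| 1.1 | arbitrary $\gamma_k\in[3/2,2]$ | at least $1-15\tau^2/(1-2\beta)$ |
| 1.1 | independent, uniform on $[0,3/4]$ | $1-4\tau/(9\sqrt{1-2\beta})+o(\tau)$ |
| 1.2 | $\gamma_k=1$ | $1-2\tau/(1-\beta)+O(\tau^2)$ |

## 6 Conclusion

On affine problems, the stepsize of Dong and Jiang is an exact line search. Lengthening it by factors bounded away from one leaves a rate of order at most $1/\kappa$, apart from exact annihilation of the slowest component. Shortening it at random gives order $1/\sqrt\kappa$, with an explicit constant that can approach the best possible value for rules with bounded conditional densities.

These results are asymptotic in the iteration number and do not bound the transient. They do not cover a varying Armijo stepsize, typical orbits for a constant $\gamma<1$, or the ball and box constraints used in the experiments of [4].
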